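# Missing data and large clusters: polynomial recovery vs exponential recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster-level missingness graph (cm-C-DMG) does not say how many variables its clusters contain. The known recovery formula for the joint distribution uses complete records, which become exponentially rare as the clusters grow. We characterize the queries that can be recovered from a number of records polynomial in the cluster size and the inverse accuracy. The obstruction is a graphical structure that we call a knot. A joint, marginal, conditional or macro causal probability is polynomially recoverable if it is a product of powers of knot-free marginals, and a finite linear system read from the graph decides this. The result holds in every cm-C-DMG, including those with cycles, latent confounding and edges between missingness indicators. When the cluster graph is acyclic and the structure within its vertices is unspecified, the criterion is complete: every other query requires exponentially many records, whatever the estimator.

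## 1 Introduction

Missingness graphs show when a quantity can be recovered from data that are missing not at random (Mohan et al., 2013; Mohan and Pearl, 2014). A complete criterion is known for the joint law of the variables and their missingness indicators (Nabi et al., 2020). For the law of the variables alone there are sound algorithms (Bhattacharya et al., 2019; Guo and Nabi, 2026) and families of obstructions (Karvanen, 2026). These criteria assume a fully specified graph and do not address how much data is needed.

Scott, Valdano and Assaad (2026) introduced missingness graphs whose vertices are clusters of variables. They give necessary conditions and sufficient conditions for recovering the joint distribution, and a sound calculus for macro causal effects. They leave completeness and finite-sample behavior open. The second issue is acute, because a cluster graph makes the same statement about two questionnaire items as about two hundred. If each of 200 items is skipped independently with probability 0.1, fewer than one record in a billion is complete. A formula built on complete records is then unusable.

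In this paper, we determine when this failure belongs to the formula and when it belongs to the problem. For acyclic cluster graphs with unspecified internal structure and clusters of size $d$, every query falls on one side of a dichotomy:

- it can be estimated within $\delta$ from $\mathrm{poly}(d/\delta)$ records, with no parametric assumption and no need for complete records; or
- estimating it within $1/\mathrm{poly}(d)$ takes $\exp(\Omega(d))$ records.

An explicit criterion tells which case holds. Its sufficiency requires no restriction on the graph.

Two lines of work are closest. Lossy population recovery estimates cell probabilities from polynomially many samples when entries are erased independently and completely at random (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2017). In the other direction, Robins and Ritov (1997) showed that averaging over a high-dimensional covariate can make an identified quantity impossible to estimate; see also Zeng et al. (2024). Each of these concerns one small graph, and we locate the boundary between the two behaviors across graphs and queries. Phung et al. (2025) study identification when some missingness patterns have no support, and Bhattacharyya et al. (2025) obtain polynomial bounds for Gaussian data.

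Section 2 fixes the model and Section 3 defines knots. Section 4 treats joint distributions, Section 5 gives the general criterion, and Section 6 discusses its limits. The proofs are in the Appendix.

## 2 Background and preliminaries

A cm-C-DMG $\mathcal G$ has a set $\mathbb C=\mathbb C^o\cup\mathbb C^m$ of $K$ clusters, fully and partially observed respectively, and an indicator vertex $R_A$ for each $A\in\mathbb C^m$. The vertex $R_A$ stands for the missingness indicators of the variables in $A$, with value 1 meaning missing. We write $R_N=\{R_A:A\in N\}$. Edges are directed or bidirected, and no directed edge goes from an indicator vertex to a cluster. Proxies are left implicit. A *record* shows each variable whose indicator is 0, and NA for the others.

A *model of size $d$* is an acyclic structural causal model with independent exogenous variables, in which each cluster contains at most $d$ finite-valued variables. A variable or indicator may be an input to another only if $\mathcal G$ has the corresponding directed edge. Two of them may share an exogenous variable only if $\mathcal G$ has the corresponding bidirected edge. Within a vertex, these edges are self-loops. Mechanisms may ignore permitted inputs.

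We fix $\varepsilon\in(0,1)$ and require of every model that each single indicator $R_i$ satisfy
$$
\Pr(R_i=1\mid \text{all substantive variables, all other indicators})\le\varepsilon. \tag{1}
$$
This allows complete records to be exponentially rare. The constants $c,C$ and the degrees of all polynomials below depend only on $\mathcal G$ and $\varepsilon$.

We call $\mathcal G$ *acyclic* if its only directed cycles are self-loops. We call it *saturated* if every cluster and every indicator vertex has a bidirected self-loop. A graph is saturated when nothing is assumed about relations inside its vertices, as in the cluster DAGs of Anand et al. (2023).

## 3 Knots in cluster graphs

### 3.1 Polynomial recoverability

Let $v$ be a configuration of all substantive variables, and $v_W$ its restriction to a set $W$ of clusters. A *query* is
$$
Q=\Pr(v_Y\mid \mathrm{do}(v_X),v_Z),
$$
where $X,Y,Z\subseteq\mathbb C$ are disjoint. The joint distribution is the case $Y=\mathbb C$.

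**Definition 1.** Let $n_Q(d,\delta)$ be the least $n$ with the following property. For any state spaces and any $v$, some estimator based on $n$ independent records is within $\delta$ of $Q$ with probability at least $2/3$, in every model of size $d$ with $\Pr(v)\ge\delta$. If there is no such $n$, the value is $\infty$. The query is *polynomially recoverable* if $n_Q(d,\delta)\le(2d/\delta)^C$ for all $d$ and all $\delta\in(0,1)$.

The bound may not depend on the state spaces. The condition $\Pr(v)\ge\delta$ is a quantitative form of positivity. We will not need it for the joint distribution.

### 3.2 Pieces, knots and factors

Let $H$ be a set of vertices, some declared *closed* and the others *open*. A *link* is an edge between distinct vertices of $H$ that is either bidirected, or directed with an open tail. Connectedness ignores the direction of links.

**Definition 2 (Piece and knot).** A *piece* is a triple $\gamma=(T,M,N)$, where $T\subseteq\mathbb C$, $N\subseteq\mathbb C^m$, and $T,M,N,R_N$ are disjoint sets of vertices. Their union is denoted $H_\gamma$, and the vertices of $T\cup N\cup R_N$ are the *terminals*. We require that

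- $H_\gamma$ is nonempty and connected by links when $T$ is the closed set;
- every vertex of $M$ has a directed path inside $H_\gamma$ to a terminal.

The piece is a *knot* if $N\ne\varnothing$. Otherwise it is *plain*, contains only clusters, and is written $(T,M)$.

**Definition 3 (Knot-free set).** A piece is *active in* $W\subseteq\mathbb C$ if $T\cup N\subseteq W$ and $M\cap W=\varnothing$. The set $W$ is *knot-free* if no knot is active in it.

Informally, $W$ has a knot when some clusters $N\subseteq W$ and all their indicators stay in one connected structure after conditioning on $W\setminus N$. Knots with $W=\mathbb C$, $|N|=1$ and $M=\varnothing$ correspond to the edges and collider paths in Theorem 1 of Scott et al. (2026). Knot-freeness can be tested in polynomial time (Appendix A.2).

**Definition 4 (Factors).** For disjoint $X,Y\subseteq\mathbb C$, let $H$ consist of $Y$ and its ancestors in the graph with $X$ deleted, and close $Y$. Each connected component $H'$ gives a plain piece $(H'\cap Y,H'\setminus Y)$, called a *factor* of $(Y,X)$. Let $\mathbf e_{Y,X}$ be the 0/1 vector, indexed by plain pieces, that marks these factors. Put
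$$
\mathbf e_W=\mathbf e_{W,\varnothing},\qquad \mathbf e_Q=\mathbf e_{Y\cup Z,X}-\mathbf e_{Z,X}.
$$

Factors are the c-components of Tian and Pearl (2002), with the clusters outside $X\cup Y$ treated as latent.

## 4 Recovering joint distributions

We begin with the case in which complete records can be dispensed with directly.

**Theorem 1 (Knot-free marginals).** *Let $\mathcal G$ be any cm-C-DMG and let $W$ be knot-free. For every $v$ and all $\delta,\alpha\in(0,1/2)$, the probability $\Pr(v_W)$ can be estimated within $\delta$, with probability at least $1-\alpha$, from $(2d/\delta)^C\log(1/\alpha)$ records.*

The estimator knows neither the variable-level graph nor the missingness mechanism. It builds signed weights that imitate conditioning on one group of clusters, and uses them to learn how the next group goes missing.

**Example 1.** The running example of Scott et al. (2026) has edges $C_Z\rightleftarrows C_X\to C_Y$, $C_Z\to R_{C_X}$ and $C_Z\leftrightarrow R_{C_Y}$, with $C_Z$ fully observed. Consider a knot active in $\mathbb C$. Since $C_Z$ cannot be open, $R_{C_X}$ has no link, so $C_X\notin N$. Then $C_Y$ has no link, so $C_Y\notin N$. Hence $\mathbb C$ is knot-free, and the joint distribution is polynomially recoverable.

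The sufficient conditions of Scott et al. do not guarantee this outcome. The following graph satisfies their Theorem 2.

**Proposition 1.** *Let $\mathcal G$ have the edges $C_X\to C_Y$, $C_X\to R_{C_Y}$ and $C_Y\to R_{C_X}$, and directed self-loops on its two clusters. For each $\varepsilon>1/2$ there is a constant $\delta>0$ such that the joint distribution has $n_Q(d,\delta)\ge\frac13(2-2\varepsilon)^{-2d}$. This holds even for binary variables and a known missingness mechanism.*

A knot in $\mathbb C$ is not always fatal, because the joint distribution may be assembled from smaller marginals. The next section accounts for this.

## 5 Recovering macro causal effects and general queries

**Definition 5 (Span condition).** A query $Q$ satisfies the *span condition* if there are real numbers $\alpha_W$ with
$$
\mathbf e_Q=\sum_{W\text{ knot-free}}\alpha_W\,\mathbf e_W. \tag{2}
$$

This linear system has at most $2^K$ unknowns and $3^K$ equations. It does not involve the cluster sizes.

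**Theorem 2 (Necessity).** *Let $\mathcal G$ be acyclic and saturated, and let $\varepsilon\in(0,1)$ be arbitrary. If $Q$ violates the span condition, there are $c,C>0$ such that*
$$
n_Q(d,d^{-C})\ge\exp(cd)\quad\text{for all large } d.
$$
*This remains true if the variable-level graph is known, the distribution is strictly positive, and each variable has $O(d)$ bits.*

**Theorem 3 (Sufficiency).** *Let $\mathcal G$ be any cm-C-DMG. If (2) holds, then $Q$ is polynomially recoverable, and whenever $\Pr(v)>0$,*
$$
Q=\prod_{W\text{ knot-free}}\Pr(v_W)^{\alpha_W}. \tag{3}
$$
*For the joint distribution, the polynomial bound holds without the condition $\Pr(v)\ge\delta$.*

Thus, in an acyclic saturated cm-C-DMG, **a query is polynomially recoverable if and only if it satisfies the span condition.** The boundary is the same for all $\varepsilon$.

**Example 2.** In Example 1, the set $\{C_X,C_Z\}$ is also knot-free. The macro effect of $C_X$ on $C_Y$ has the single factor $(\{C_Y\},\varnothing)$, and $\mathbf e_Q=\mathbf e_{\mathbb C}-\mathbf e_{\{C_X,C_Z\}}$. The effect is polynomially recoverable.

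**Example 3.** Take $C_X\to C_Y$ and $C_X\to R_{C_Y}\leftrightarrow C_Z\leftrightarrow R_{C_X}$, with $C_Z$ fully observed. The sufficient conditions of Scott et al. fail, and $\mathbb C$ has a knot with $N=\{C_X,C_Y\}$. However, $\{C_X,C_Y\}$ and $\{C_Z\}$ are knot-free, and their vectors sum to $\mathbf e_{\mathbb C}$. The joint distribution is polynomially recoverable.

**Example 4.** Take the saturated graph with $C_Z\to C_X\to C_Y$ and $C_Y\leftrightarrow C_Z\leftrightarrow R_{C_Y}$. Scott et al. recover the effect of $C_X$ on $C_Y$ from these edges by do-calculus. Its only factor is $(\{C_Y\},\varnothing)$. Every $W$ containing $C_Y$ has a knot with $N=\{C_Y\}$ passing through $C_Z$. So (2) fails, and this recoverable effect requires exponentially many records.

When the clusters are confounded with one another, the criterion simplifies and is complete with cycles as well.

**Corollary 1.** *Let $\mathcal G$ be saturated and possibly cyclic, and suppose that the bidirected edges between clusters connect $\mathbb C$. The joint distribution is polynomially recoverable if $\mathbb C$ is knot-free. Otherwise it obeys the bound of Theorem 2.*

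The guarantee for single configurations also gives one in total variation, the loss used in the simulations of Scott et al.

**Corollary 2.** *Suppose that the joint distribution satisfies the span condition and that a configuration takes $L\ge1$ bits. If the empirical distribution of $n_0$ complete records has expected total variation error at most $\eta<1$, then $(2dn_0/\eta)^C L$ incomplete records give error at most $3\eta$ with probability at least $2/3$.*

## 6 Discussion

We gave a criterion for recovery from polynomially many records and proved it complete for acyclic saturated cluster graphs. It covers probabilistic and causal queries together, and allows confounding and edges between indicators. Whenever polynomial recovery is possible in such a graph, the product formula (3) achieves it.

The results have limits. Necessity is not proved for cyclic graphs outside Corollary 1, or for all graphs that restrict the structure within their vertices. Theorem 2 uses variables with many values, and the boundary for binary variables may differ. The estimator of Theorem 1 uses polynomially many records, but it performs an exhaustive search and we have not optimized its exponent.

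It remains open whether polynomial running time is possible under the span condition, and whether that condition can be decided in time polynomial in $K$.

## A Proofs

### A.1 Factorization

For disjoint $F\subseteq\mathbb C$ and $E\subseteq\mathbb C^m$, let $\mathcal L(F,E)$ be the graph of links on $F\cup E\cup R_E$ and its ancestors, with $F$ closed. The next lemma is the c-component factorization, in a form that allows cycles between clusters.

**Lemma 1.** *Fix a model and a configuration $v$.*

*(a) There are numbers $\lambda_\gamma\ge\Pr(v)$, one per plain piece, such that for all disjoint $X,Y$, the probability $\Pr(v_Y\mid\mathrm{do}(v_X))$ is the product of $\lambda_\gamma$ over the factors of $(Y,X)$.*

*(b) If $\Pr(v_F)>0$, the components of $\mathcal L(F,E)$ are mutually independent given $F=v_F$.*

*Proof.* Let $H\supseteq F$ be a vertex set disjoint from $X$ whose parents all lie in $H\cup X$. Run the mechanisms of $H$, holding every input from $X\cup F$ at its value in $v$. By induction along a topological order of the variables, $F=v_F$ holds under $\mathrm{do}(v_X)$ exactly when the mechanisms of $F$ return $v_F$ in this run. In that case the run reproduces the actual values on $H$.

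With $F$ closed, distinct components of $H$ use disjoint exogenous variables and none of each other's outputs. Their outputs are therefore independent, and $\{F=v_F\}$ is an intersection of one event per component. Taking $X=\varnothing$ gives (b).

For (a), take $F=Y$. The event for a component $(T,M)$ is that the mechanisms of $T$ return $v_T$ when all inputs from outside $M$ are held at $v$. It depends only on $(T,M)$ and $v$, and it occurs whenever the unmodified model produces $v$. Let $\lambda_{(T,M)}$ be its probability. ∎

### A.2 Proof of Theorem 1

The first lemma is known from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). We include a short version of their argument.

**Lemma 2.** *There is $C$ such that, for all $b$ and $\eta\in(0,1)$, some function $\psi$ with $|\psi|\le\eta^{-C}$ satisfies*
$$
|\mathbb E\,\psi(\mathrm{Bin}(k,1-\varepsilon))-\mathbf 1\{k=0\}|\le\eta\qquad(0\le k\le b).
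$$

*Proof.* For $p\in\mathbb R^{b+1}$ put $f(w)=\sum_kp_kw^k$, and let $p'$ be the coefficient vector of $f(\varepsilon+(1-\varepsilon)z)$. Then $|f|\le\|p\|_1$ on the unit disc, and $|f|\le\|p'\|_1$ on the disc $|w-\varepsilon|\le1-\varepsilon$.

The map $\zeta\mapsto(\varepsilon+\zeta)/(1+\varepsilon\zeta)$ preserves the unit disc, sends $-\varepsilon$ to $0$, and sends $|\zeta|\le\varepsilon/3$ into the second disc. Put $\theta=\log\varepsilon/\log(\varepsilon/3)$ and $C=(1-\theta)/\theta$. The three-circles theorem gives
$$
|p_0|\le\|p\|_1^{1-\theta}\|p'\|_1^\theta\le\eta\|p\|_1+\eta^{-C}\|p'\|_1.
$$
By Hahn–Banach, $p_0=\langle\xi,p\rangle+\langle\psi,p'\rangle$ for all $p$, with $|\xi|\le\eta$ and $|\psi|\le\eta^{-C}$. Take $p$ to be the $k$th unit vector. ∎

Call a random set $O\subseteq[b]$ *admissible* if it can be coupled with a subset $O'\subseteq O$ that contains each element of $[b]$ independently with probability $1-\varepsilon$.

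The set of observed positions in any group of variables is admissible, also conditionally on $F=v_F$. Indeed, by averaging (1), each position is observed with probability at least $1-\varepsilon$ given $F=v_F$ and the earlier indicators. The coupling can thus be built one position at a time.

The law of $O$ is unknown and may have exponentially many parameters. A leave-one-out argument, in the spirit of Haussler et al. (1994), shows that one small family of weights serves all such laws.

**Lemma 3.** *For all $b$ and $\eta\in(0,1)$ there is a family $\mathcal F$ of functions, bounded by $\Lambda=\mathrm{poly}(1/\eta)$ and with $\log|\mathcal F|\le\mathrm{poly}(b/\eta)$, with the following property. For every admissible $O$, some $\varphi\in\mathcal F$ satisfies*
$$
\max_{D\subseteq[b]}\big|\mathbb E\,\varphi(O,O\cap D)-\mathbf 1\{D=\varnothing\}\big|\le\eta.
$$

*Proof.* It suffices to reach error $3\eta$. Take $\psi$ from Lemma 2, let $\Lambda$ be its bound, and put $r=\lceil2(b+1)\Lambda^2/\eta^2\rceil$. By Hoeffding's maximal inequality, for any $2^b$ functions bounded by $\Lambda$, the expected largest deviation of an $r$-sample average from its mean is at most $\eta$.

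For each tuple $o=(o_1,\dots,o_r)$ of subsets of $[b]$, fix subsets $U_i(o)\subseteq o_i$ minimizing
$$
\max_D\Big|\frac1r\sum_i\psi(|U_i\cap D|)-\mathbf 1\{D=\varnothing\}\Big|.
$$
This choice does not involve the law of $O$. If the $o_i$ are independent copies of $O$, the coupled subsets $O_i'$ are candidates. The expected minimum is therefore at most $2\eta$.

A *context* $\kappa$ consists of an index $i$ and sets $(o_j)_{j\ne i}$. Define $\varphi_\kappa(o_i,I)=\psi(|U_i(o)\cap I|)$, so that $\varphi_\kappa(o_i,o_i\cap D)=\psi(|U_i(o)\cap D|)$. Draw $i$ uniformly and the $o_j$ as independent copies of $O$. Then for every $D$,
$$
|\mathbb E_\kappa\mathbb E_O\,\varphi_\kappa(O,O\cap D)-\mathbf 1\{D=\varnothing\}|\le2\eta.
$$
Apply the maximal inequality again, to $r$ independent contexts. It shows that some average of $r$ functions $\varphi_\kappa$ has error at most $3\eta$. Let $\mathcal F$ consist of all such averages. It has at most $(r2^{br})^r$ members. ∎

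Write $E^*$ for the part of a record that concerns $E$. Call $(F,E)$ *weightable* if, for all $\eta,\alpha\in(0,1/2)$, one can construct from $\mathrm{poly}(d/\eta)\log(1/\alpha)$ records a function $w$ of a record, bounded by $\mathrm{poly}(1/\eta)$, such that with probability at least $1-\alpha$,
$$
\big|\mathbb E[(w-\mathbf 1\{F=v_F\})\,h(E^*)]\big|\le\eta\quad\text{for all } |h|\le1. \tag{4}
$$

**Lemma 4.** *Let $(F,E)$ be weightable and let $B\subseteq E$. If $R_B$ is independent of $(E,R_{E\setminus B})$ given $F=v_F$ in every model, then $(F\cup B,E\setminus B)$ is weightable.*

*Proof.* Number the $b\le Kd$ variables in $B$. Let $O$ be the set of observed ones and $D_B$ the set of those that differ from $v$. Both $O$ and $O\cap D_B$ are functions of $B^*$. Take $\mathcal F$ from Lemma 3 and define
$$
\Delta_\varphi(D)=\mathbb E\big[\mathbf 1\{F=v_F\}\big(\varphi(O,O\cap D)-\mathbf 1\{D=\varnothing\}\big)\big].
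$$
Some $\varphi\in\mathcal F$ has $\max_D|\Delta_\varphi(D)|\le\eta$.

Construct $w$ satisfying (4) with accuracy $\eta/(\Lambda+1)$. Replace $\mathbf 1\{F=v_F\}$ by $w$ in the definition of $\Delta_\varphi(D)$, and average over fresh records. By Hoeffding's inequality and a union bound over $2^b|\mathcal F|$ pairs, polynomially many records estimate every $\Delta_\varphi(D)$ within $2\eta$. Choose the $\varphi$ with the smallest estimated $\max_D|\Delta_\varphi(D)|$. Its true value is at most $5\eta$.

Put $w'=w\,\varphi(O,O\cap D_B)$, and let $h$ be a function of $(E\setminus B)^*$ with $|h|\le1$. By (4), replacing $w$ by $\mathbf 1\{F=v_F\}$ changes $\mathbb E[w'h]$ by at most $\eta$. By the assumed independence,
$$
\mathbb E\big[\mathbf 1\{F=v_F\}\big(\varphi(O,O\cap D_B)-\mathbf 1\{D_B=\varnothing\}\big)h\big]
=\mathbb E[\Delta_\varphi(D_B)\,h\mid F=v_F],
$$
where the right side is read as 0 if $\Pr(v_F)=0$. So $w'$ satisfies (4) for the new pair with accuracy $6\eta$. ∎

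*Proof of Theorem 1.* We show the following by induction on $|E|$. If $(F,E)$ is weightable and no knot with $N\subseteq E$ is active in $F\cup E$, then $\Pr(v_{F\cup E})$ can be estimated as claimed. The theorem is the case $F=W\cap\mathbb C^o$ and $E=W\cap\mathbb C^m$, with $w=\mathbf 1\{F=v_F\}$.

Averaging $w$ over fresh records estimates $\Pr(v_F)$, which settles $E=\varnothing$. Otherwise consider $\mathcal L(F,E)$.

*Case 1: $E$ lies in one component.* Let $B$ be the set of $A\in E$ for which $R_A$ lies outside that component. If $B$ were empty, the component would be an active knot with $N=E$. So $B\neq\varnothing$. By Lemmas 1(b) and 4, $(F\cup B,E\setminus B)$ is weightable, and the induction hypothesis applies.

*Case 2: the components split $E$ into nonempty sets $E_1,\dots,E_k$, with $k\ge2$.* Each $(F,E_i)$ is weightable. Suppose a knot with $N\subseteq E_i$ were active in $F\cup E_i$. Its links are links of $\mathcal L(F,E)$, so it lies in the component of $E_i$ and avoids $E\setminus E_i$. It would then be active in $F\cup E$, which is excluded.

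By induction we can therefore estimate each $q_i=\Pr(v_{F\cup E_i})$, as well as $q=\Pr(v_F)$. Lemma 1(b) gives
$$
\Pr(v_{F\cup E})=q\prod_i\min(1,q_i/q).
$$
The right side, set to 0 at $q=0$, is Lipschitz on $[0,1]^{k+1}$.

The recursion has $O(K)$ steps, so all bounds remain polynomial. ∎

The same recursion tests knot-freeness. An active knot with $N\subseteq E$ lies in one component of $\mathcal L(F,E)$, so it passes to a subproblem in both cases. Hence the recursion reaches $B=\varnothing$ exactly when $W$ has a knot.

### A.3 Proof of Proposition 1

Take binary variables $V_1,\dots,V_{2d}$, the odd ones in $C_X$ and the even ones in $C_Y$. Every distribution on them is allowed. Given $V=v$, let the indicators be independent. Variable $i$ is missing with probability $\varepsilon$ if all later variables of the other cluster are 0, and is observed otherwise. Put
$$
\pi(v)=\Pr(R=0\mid v),\qquad \nu(v)=(-1)^{\sum_iv_i}\,\pi(0)/\pi(v).
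$$

Let $r\ne0$ be a pattern with first missing position $i$. The ratio $\Pr(r\mid v)/\pi(v)$ involves only indicators $j\ge i$, so it does not depend on $v_i$. Therefore $\sum_{v_i}\nu(v)\Pr(r\mid v)=0$.

The signed law of a record under $\nu$ is thus carried by complete records, where it equals $(-1)^{\sum v_i}\pi(0)$. It has total mass 0 and $\ell_1$ norm $(2-2\varepsilon)^{2d}$. In particular $\nu$ has total mass 0.

If the last 1 in a cluster is at its $a$th variable, at least $a-1$ variables of the other cluster are forced to be observed. Hence
$$
1=\nu(0)\le\|\nu\|_1\le\Big(1+\sum_{a\ge1}(2-2\varepsilon)^{a-1}\Big)^2=\Big(\frac{2\varepsilon}{2\varepsilon-1}\Big)^2.
$$
Let $P_\pm$ be $\nu^\pm/\|\nu\|_1$ plus mass $1/2$ at 0. These distributions differ at 0 by at least $3\delta$, where $\delta=(2\varepsilon-1)^2/(12\varepsilon^2)$. The laws of $n$ records are within total variation $n(2-2\varepsilon)^{2d}$. Distinguishing them with probability $2/3$ requires this to be at least $1/3$. ∎

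### A.4 Proof of Theorem 2

We attach one small perturbation to each piece. Plain pieces change the query, and knots cancel their effect on a reduced form of the record. We then encode the model so that the rest of the record carries almost no information. Let $\Gamma$ be the set of all pieces and $g=|\Gamma|$.

#### Step 1: the strengths of the perturbations

A plain piece $(T,M)$ is *active for* $(Y,X)$ if $T\subseteq Y$ and $M\cap(X\cup Y)=\varnothing$. A family of pieces is *compatible* if their sets $N$ are pairwise disjoint. Given numbers $(t_\gamma)_{\gamma\in\Gamma}$ and a set $\mathcal A\subseteq\Gamma$, put
$$
\Xi(\mathcal A)=\sum_{\mathcal S\subseteq\mathcal A\text{ compatible}}\ \prod_{\gamma\in\mathcal S}t_\gamma,
\qquad
\Pi(Y,X)=\prod_{\gamma\text{ plain, active for }(Y,X)}(1+t_\gamma).
$$
Let $\Gamma_W$ be the set of pieces active in $W$.

**Lemma 5.** *If the span condition fails, there are smooth functions $t_\gamma(s)$, vanishing at $s=0$, such that*
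$$
\Xi(\Gamma_W)=1\ \text{ for all }W\subseteq\mathbb C,\qquad \Pi(Y\cup Z,X)/\Pi(Z,X)=\exp(s). \tag{5}
$$

*Proof.* Define a partial order on pieces by
$$
\gamma\preceq\tau\iff N_\gamma\subseteq N_\tau,\quad T_\gamma\subseteq T_\tau\cup N_\tau,\quad M_\gamma\subseteq M_\tau\cup R_{N_\tau}.
$$
A piece below an active piece is active.

Choose a vector $u'$ that is orthogonal to $\mathbf e_W$ for all knot-free $W$ and has $\langle u',\mathbf e_Q\rangle=1$. Define $u$ on plain pieces recursively by $u'_\tau=\sum_{\gamma\preceq\tau}u_\gamma$. For any pair $(Y,X)$, a plain piece active for it lies below exactly one of its factors. Hence
$$
\sum_{\gamma\text{ plain, active for }(Y,X)}u_\gamma=\langle u',\mathbf e_{Y,X}\rangle.
$$
Set $t_\gamma=\exp(su_\gamma)-1$ for plain $\gamma$. This gives the second identity in (5). Write $U(W)=\langle u',\mathbf e_W\rangle$.

*Joins.* Suppose that several pieces overlap so that their union is connected, and that no vertex lies in the set $T$ of one and the set $M$ of another. Their *join* has the union of their vertices, with $N=\bigcup N_\gamma$, $T=(\bigcup T_\gamma)\setminus N$, and $M$ the remaining nonterminal vertices. Terminals stay terminals and open vertices stay open, so the join is a piece.

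The join of two intersecting members of $\Gamma_W$ lies in $\Gamma_W$ and is above both. Thus the maximal members of $\Gamma_W$ are vertex-disjoint. Let $\tau_1,\dots,\tau_r$ be the knots among them, and put $F=W\setminus\bigcup_iN_{\tau_i}$.

*The set $F$ is knot-free.* Let $\gamma$ be active in $F$. If $\gamma$ meets no $\tau_i$, it is active in $W$. It is then plain, since every knot in $\Gamma_W$ lies below some $\tau_i$.

Otherwise, join $\gamma$ with all the $\tau_i$ that it meets. This is allowed because all their sets $T$ lie in $F$ and all their sets $M$ avoid $F$. The join is active in $W$, since the vertices of $M_\gamma\cap W$ move into $N$. By maximality the join equals a single $\tau_i$. Hence $H_\gamma\subseteq H_{\tau_i}$ and $N_\gamma\subseteq N_{\tau_i}\cap F=\varnothing$. So $F$ is knot-free and $U(F)=0$.

*Decomposition of $U$.* A plain piece active in exactly one of $W$ and $F$ meets some $\tau_i$. By the arguments above, it is contained in that $H_{\tau_i}$. Since $W\cap H_{\tau_i}=T_{\tau_i}\cup N_{\tau_i}$ and $F\cap H_{\tau_i}=T_{\tau_i}$, we obtain
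$$
U(W)=U(W)-U(F)=\sum_i\rho(\tau_i),
$$
where
$$
\rho(\tau)=\sum_{\gamma\text{ plain},\,H_\gamma\subseteq H_\tau}u_\gamma\big(\mathbf 1\{\gamma\in\Gamma_{T_\tau\cup N_\tau}\}-\mathbf 1\{\gamma\in\Gamma_{T_\tau}\}\big).
$$
The number $\rho(\tau)$ does not depend on $W$.

*Strengths of knots.* For a knot $\tau$, let $\Xi_\tau=\Xi(\{\text{knots }\gamma\preceq\tau\})$. No knot strictly below $\tau$ is compatible with $\tau$. So $\Xi_\tau$ equals $1+t_\tau$ plus a polynomial without constant term in the $t_\gamma$ with $\gamma\prec\tau$. We can therefore define $t_\tau(s)$ recursively by $\Xi_\tau=\exp(-s\rho(\tau))$.

Plain pieces are compatible with everything, and knots below different $\tau_i$ are compatible with each other. Thus $\Xi(\Gamma_W)=\exp(sU(W))\prod_i\Xi_{\tau_i}=1$. ∎

#### Step 2: an auxiliary model

Let $m=\lfloor d/3\rfloor$, and let $\beta\in(0,1/2)$ be a constant chosen in Step 4. Let $\mu$ be the law of a set $S\subseteq[m]$ that contains each element independently with probability $\beta$. Put
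$$
k(j,S)=\frac{m\,\mathbf 1\{j\in S\}}{|S|}-1\quad(S\ne\varnothing),\qquad k(j,\varnothing)=0.
$$
Then $|k|\le m$ and $\sum_jk(j,S)=0$. By symmetry, $\mathbb E_\mu k(j,S)=0$ for each $j$.

Each cluster $A$ will draw a *status* $\sigma_A\in\{0,1\}^\Gamma$ and a *location* $J_A\in[m]$. Each $R_A$ will draw a *pattern* $S_A\subseteq[m]$. Every vertex also prepares a *message* for its children. We write $1_\gamma$ for the status whose only 1 is at $\gamma$.

The messages implement a parity construction, as in the hedge counterexamples of Shpitser and Pearl (2006). Let $\ell$ be least with $2^\ell>m^K$. For each piece $\gamma=(T,M,N)$ we do the following, with separate randomness.

- Give each link a uniform value in $\mathbb F_2^\ell$. For a bidirected link, this is an exogenous variable shared by its ends. For a directed link, the tail draws it and puts it in its message.
- Give each vertex of $M$ a *successor*: the next vertex on a shortest directed path in $H_\gamma$ to the terminals. Following successors leads from each vertex to one terminal, its *root*. A terminal is its own root.
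- Each $a\in H_\gamma$ computes $x_{a,\gamma}\in\mathbb F_2^\ell$. This is the sum of the values of its links, the $x_{a',\gamma}$ of the vertices $a'$ with successor $a$, and a fresh noise $\xi_{a,\gamma}$. If $a\in M$, it puts $x_{a,\gamma}$ in its message.
- The noise $\xi_{a,\gamma}$ is uniform if some directed link of $\gamma$ enters $a$ from a cluster $A$ with $\sigma_{A,\gamma}=0$. Otherwise it is set to 0 with probability $2^{-\ell}$ and drawn uniformly with the remaining probability.

Uniform noise makes $x_{a,\gamma}$ uniform whatever the other summands are. So no vertex needs the message of a cluster with $\sigma_A=0$.

Assign distinct nontrivial characters $\chi_j:\mathbb F_2^\ell\to\{\pm1\}$ to the indices $j\in[m]^N$. There is one index if $N=\varnothing$. For each terminal $a$ put $\theta_{a,\gamma}=\eta_{a,\gamma}\sum_j\chi_j(x_{a,\gamma})f_{a,j}$, where
$$
f_{a,j}=\begin{cases}
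(-1)^{\sigma_{A,\gamma}} & a=A\in T,\\
\mathbf 1\{\sigma_A=1_\gamma\}\,(\mathbf 1\{J_A=j_A\}-1/m) & a=A\in N,\\
k(j_A,S_A) & a=R_A,\ A\in N,
\end{cases}
$$
and the constants satisfy $|\eta_{a,\gamma}|\le1/(2gm^{K+1})$.

Process the vertices in a topological order of $\mathcal G$. After computing its values $x$, a cluster $A$ draws the bits $\sigma_{A,\gamma}$ independently. The bit has mass function $(1+\theta_{A,\gamma})/2$ if $A\in T_\gamma$, and is fair otherwise. The cluster then draws $J_A$, and the vertex $R_A$ in its own turn draws $S_A$, with mass functions
$$
\frac1m\Big(1+\sum_{\gamma:A\in N_\gamma}\theta_{A,\gamma}\Big),\qquad
\mu(S_A)\Big(1+\sum_{\gamma:A\in N_\gamma}\theta_{R_A,\gamma}\Big).
$$
These are valid laws, because each $f_{a,j}$ has mean zero in the variable being drawn and each bracket lies in $[1/2,3/2]$.

**Lemma 6.** *Relative to independent uniform statuses, uniform locations and patterns of law $\mu$, the density of $(\sigma,J,S)$ is*
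$$
\sum_{\mathcal S\text{ compatible}}\ \prod_{\gamma\in\mathcal S}\Big[t_\gamma\prod_{A\in T_\gamma}(-1)^{\sigma_{A,\gamma}}\prod_{A\in M_\gamma\cap\mathbb C}2\sigma_{A,\gamma}\prod_{A\in N_\gamma}\mathbf 1\{\sigma_A=1_\gamma\}\,k(J_A,S_A)\Big], \tag{6}
$$
*where $t_\gamma=2^{-\ell|H_\gamma|-|M_\gamma\cap\mathbb C|}\prod_a\eta_{a,\gamma}$.*

*Proof.* Fix $(\sigma,J,S)$, expand the product of the mass functions, and integrate out the link values and noises. Each term selects, for each $\gamma$, some of its terminals and one character at each of them. Give the unselected terminals the trivial character. The integral factorizes over $\gamma$.

The value $x$ at a terminal is the sum of the noises and link values at all vertices with that root. So the value of a link enters through the characters at the roots of its two ends. It integrates to zero unless these characters agree. By connectedness, either no terminal of $\gamma$ is selected, or all are selected with the same $\chi_j$. Call $\gamma$ selected in the second case. The selected pieces form a compatible family, because the mass function of $J_A$ supplies only one summand.

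For a selected piece, the noises contribute $2^{-\ell|H_\gamma|}$ if every cluster $A$ that is the tail of a link has $\sigma_{A,\gamma}=1$, and 0 otherwise. These tails include all of $M_\gamma\cap\mathbb C$. The others lie in $N_\gamma$, where $f$ already forces $\sigma_{A,\gamma}=1$. Finally, sum over $j$, using
$$
\sum_{j_A}(\mathbf 1\{J_A=j_A\}-1/m)\,k(j_A,S_A)=k(J_A,S_A).\qquad∎
$$

There is a constant $C_1$ such that, for large $m$, all values $|t_\gamma|\le m^{-C_1}$ are attainable. We use the values of Lemma 5 at $s=0$, with all $\eta_{a,\gamma}=0$, and at $s=m^{-C_1-1}$.

In the final model, a cluster will be all zero exactly when $\sigma_A=0$, and we take $v=0$. Setting the statuses of $X$ to zero and removing their mass functions deletes from (6) every piece that meets $X$. Summing over patterns deletes every family that contains a knot. Summing over the statuses outside $X\cup Y$ then gives, for any disjoint $X,Y$,
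$$
\Pr(Y=0\mid\mathrm{do}(X=0))=2^{-g|Y|}\,\Pi(Y,X).
$$
By (5), for large $m$,
$$
Q=2^{-g|Y|}\exp(s),\qquad\Pr(v)\ge2^{-gK-1}. \tag{7}
$$

#### Step 3: reduced records

Put $\omega_A=J_A$ if $\sigma_A\ne0$ and, when $A\in\mathbb C^m$, also $J_A\notin S_A$. Otherwise put $\omega_A=0$. The *reduced record* consists of all $\omega_A$ and all $S_A$.

**Lemma 7.** *The laws of the reduced record at the two values of $s$ are within total variation $K(1-\beta)^m$.*

*Proof.* Restrict all measures to the event that every pattern is nonempty. Let $P_A^0$ be the restricted law of $(\omega_A,S_A)$ when $\sigma_A=0$ and $S_A\sim\mu$. Let $P_A^1$ be the same when $\sigma_A\neq0$ and $J_A$ is uniform and independent of $S_A$. For $A\in\mathbb C^o$, omit $S_A$.

For $S\neq\varnothing$,
$$
\frac{\mu(S)\,k(j,S)}m=\mu(S)\frac{\mathbf 1\{j\in S\}}{|S|}-\frac{\mu(S)}m.
$$
In the first term the location is always hidden. So when $\sigma_A\ne0$, this signed law of $(J_A,S_A)$ induces $P_A^0-P_A^1$.

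Apart from its coefficient $\prod t_\gamma$, the term of $\mathcal S$ in (6) is a product over clusters. We claim that the factor of $A$ induces
$$
\mathbf 1\Big\{A\notin\bigcup_{\gamma\in\mathcal S}(T_\gamma\cup N_\gamma)\Big\}P_A^1+2^{-g}\,\mathbf 1\Big\{A\notin\bigcup_{\gamma\in\mathcal S}M_\gamma\Big\}(P_A^0-P_A^1).
$$
Let $\phi(\sigma_A)$ be the product of its factors $(-1)^{\sigma_{A,\gamma}}$ and $2\sigma_{A,\gamma}$. If $A$ lies in no $N_\gamma$ with $\gamma\in\mathcal S$, the induced measure is $(\mathbb E\phi)P_A^1+2^{-g}\phi(0)(P_A^0-P_A^1)$. If $A$ lies in such an $N_\gamma$, it is $2^{-g}\phi(1_\gamma)(P_A^0-P_A^1)$, and $\phi(1_\gamma)=\phi(0)$. Both cases agree with the claim.

Multiply over $A$ and sum over $\mathcal S$. The restricted law of the reduced record is
$$
\sum_{W\subseteq\mathbb C}2^{-g|W|}\,\Xi(\Gamma_W)\bigotimes_{A\in W}(P_A^0-P_A^1)\bigotimes_{A\notin W}P_A^1.
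$$
By (5), it does not depend on $s$. The excluded event therefore has the same probability in both models. At $s=0$ this is at most $K(1-\beta)^m$. ∎

#### Step 4: encoding by variables and indicators

Messages have $O(\log m)$ bits. For each vertex $a$, fix a table $p_a$ that maps keys in $\{0,1\}^m$ to bit strings of the required length.

A cluster $A$ has $d$ variables and draws a uniform key $\kappa$. If $\sigma_A=0$, all its variables are 0. Otherwise variable number $J_A$ takes the nonzero symbol
$$
\big(\kappa,\ (\sigma_A,\text{message})\oplus p_A(\kappa)\big),
$$
and the other variables are 0.

The $d$ indicators of $R_A$ are filled as follows.

- The first $m$ mark $S_A$ as missing.
- The next $m$ are independent Bernoulli$(\beta)$ and form a key $\kappa$.
- Each bit of $\text{message}\oplus p_{R_A}(\kappa)$ receives a group of $\lceil1/\beta\rceil$ indicators. They are independent Bernoulli$(\beta)$, conditioned on having that bit as their parity.
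- The remaining indicators are independent Bernoulli$(\beta)$.

There is enough room for large $m$.

From the true values of its parents and the tables, each vertex can decode all the statuses and messages it needs. Because $\mathcal G$ is saturated, the variables of a vertex may share their exogenous randomness. We thus obtain structural causal models allowed by $\mathcal G$, all with one variable-level graph. They satisfy (7) for every choice of tables.

It remains to check (1). Given the inputs of $R_A$, its pattern and message have a density in $[2^{-g-1},2^{g+1}]$ relative to $\mu$ times the uniform law. Indeed, link values are uniform, each $x_{a,\gamma}$ has conditional density in $[1/2,2]$, and the pattern has conditional density in $[1/2,3/2]$.

Consider the reference law in which patterns have law $\mu$ and messages are uniform, all independently. Before conditioning, each parity of a group has probability in $[1/4,3/4]$. So under the reference law, changing one indicator from 0 to 1 multiplies the probability by at most $3\beta/(1-\beta)$.

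No indicator is an ancestor of a substantive variable. Given the substantive variables and the values of the bidirected links, the law of the indicators is therefore the product of the conditional laws of the vertices $R_A$. It is within a factor $2^{K(g+1)}$ of the reference law, and averaging over the link values preserves this. The conditional odds in (1) are thus at most $3\cdot4^{K(g+1)}\beta/(1-\beta)$. Choose $\beta$ so that this is at most $\varepsilon$.

#### Step 5: indistinguishability

Draw the tables uniformly, once, and then draw $n$ records. Each key value has probability at most $(1-\beta)^m$. So the probability that some vertex uses a key twice is at most $Kn^2(1-\beta)^m$.

If no key repeats, all encrypted strings are uniform and independent, both of each other and of the auxiliary model. The sample is therefore within total variation $Kn^2(1-\beta)^m$ of an ideal sample in which these strings are always fresh uniform strings.

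An ideal record is obtained from the reduced record by a randomization that does not depend on $s$. By Lemma 7, the two laws of the sample, averaged over tables, are within total variation $3Kn^2(1-\beta)^m$.

By (7), the two values of $Q$ differ by more than $3d^{-C}$ for a suitable $C$, and $\Pr(v)\ge d^{-C}$. An estimator as in Definition 1 distinguishes the two values with probability $2/3$ for every choice of tables. Hence $3Kn^2(1-\beta)^m\ge1/3$, which gives $n\ge\exp(cd)$.

For strict positivity, let each cluster output a uniform configuration with probability $2^{-m}$, and let its children read invalid encodings as zero. The indicators already have full support, and the proof of (1) is unchanged. The law of a record and every interventional law move by at most $K2^{-m}$, so the conclusion stands. ∎

### A.5 Proof of Theorem 3

If $\Pr(v)>0$, Lemma 1(a) gives $\log Q=\langle\mathbf e_Q,\log\lambda\rangle$ and $\log\Pr(v_W)=\langle\mathbf e_W,\log\lambda\rangle$. So (2) implies (3).

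If $\Pr(v)\ge\delta$, every $\Pr(v_W)$ is at least $\delta$. Estimate each one that appears in (3) within $c\delta^2$, using Theorem 1. For small $c$, substitution in (3) gives $Q$ within $\delta$.

For the joint distribution with no bound on $\Pr(v)$, use the same estimates. If one with $\alpha_W\ne0$ is below $\delta/2$, then $\Pr(v)\le\Pr(v_W)\le\delta$, and we output 0. Otherwise all these marginals are at least $\delta/4$. By (2), each factor of $(\mathbb C,\varnothing)$ is a factor of one of them. So $\Pr(v)>0$, and (3) applies as before. ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* Sufficiency is Theorem 1. Conversely, let $\gamma$ be a knot active in $\mathbb C$. Its successor edges form a forest, which we extend to a spanning tree of its links. Delete from $\mathcal G$ all directed edges outside this tree.

The resulting graph is acyclic and saturated, and $\gamma$ is still a knot active in $\mathbb C$. The joint distribution has the single factor $(\mathbb C,\varnothing)$, which occurs in no smaller marginal. So the span condition fails. Theorem 2 applies, and the models of the smaller graph are models of $\mathcal G$. ∎

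*Corollary 2.* The error of the empirical distribution is at least the unseen mass, so $\sum_v\Pr(v)(1-\Pr(v))^{n_0}\le\eta$. The configurations of probability at most $1/(2n_0)$ therefore have total mass at most $2\eta$.

Using Theorem 3 and medians of $O(L)$ repetitions, estimate all $\Pr(v)$ simultaneously within $\eta/(8n_0)$. Keep the estimates above $1/(4n_0)$ and set the others to zero. Fewer than $8n_0$ configurations are kept, and they include all those of probability above $1/(2n_0)$. The $\ell_1$ error is thus at most $3\eta$. A nearest probability vector in $\ell_1$ has $\ell_1$ error at most $6\eta$, which is total variation error at most $3\eta$. ∎
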